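# A STEP BOUND FOR THE GAUSS-NEWTON RELAXATION METHOD FOR LINEAR PROGRAMMING AND LINEAR INEQUALITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tanabe's modified Gauss-Newton method minimizes, on a subspace, the sum of squared violations of $M$ linear inequalities in $N$ unknowns. It is known to stop after finitely many steps. An explicit bound on this number is proved for the unaltered method in exact arithmetic. Suppose that the data are integral and that the coefficient matrix, including the equations of the subspace, has subdeterminants of absolute value at most $D$. Then the number of steps is

$$O\big(M^{5/2}N^{3/2}D^3\log(2MND)+MN\log\log(4+V_0)\big),$$

where $V_0$ is the initial sum of squared violations. Consistency, nondegeneracy and full rank are not assumed. For a totally unimodular system of inequalities started at the origin, the bound is polynomial in the dimensions and logarithmic in the number of digits of the right-hand side. For the primal-dual system of a linear program, $D$ also depends on the cost vector and the right-hand side. The double logarithm cannot be removed: it is attained on a fixed system of 28 inequalities in 12 unknowns.

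## 1. INTRODUCTION

Relaxation methods solve a system of linear inequalities by repeatedly correcting violated constraints. Those of Agmon [1] and of Motzkin and Schoenberg [11] treat one constraint at a time. Tanabe [16], following an approach of Nagaraja and Krishna [12], treats all violated constraints together by a least squares correction and an exact linear search. He applies this to the primal-dual system of a linear program. His main result [16, Theorems 3.14 and 3.18] is that the iteration is finite, whether or not the system is consistent. The same iteration for a plain system of inequalities was studied by Han [7]. Finite termination has since been proved for variants, for example by Bramley and Winnicka [4] and Mangasarian [10]. These results are qualitative, and we know of no earlier explicit bound on the number of steps needed for exact termination of Tanabe's or Han's iteration.

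More is known about other methods. Hoffman's error bound [8] gives linear rates for gradient methods [13], and Cole, Hertrich, Tao and Végh [5] express such rates through circuit imbalances. The closest work is that of Fujishige, Kitahara and Végh [6] on nonnegative least squares. Their iteration bounds are polynomial in the dimensions, the norm of the matrix and its circuit imbalance, and are independent of the right-hand side. Their methods complete the minimization on the current face before releasing a constraint. Tanabe's method does not, and we shall see that it admits no bound independent of the right-hand side.

We replace finite termination by the following statements (Theorems 3.9 and 4.1).

(1) For integral data, the bound in the abstract holds from every starting point.

(2) If the active constraints have the rank of the whole system at every step, the double logarithm disappears, and the right-hand side may be any real vector.

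(3) On every fixed real system the number of steps is $O(\log\log(4+V_0))$, and on one fixed system this order is attained. In particular, no function of the dimensions, or even of the whole system, bounds the number of steps from all starting points.

For a linear program with integral data and a totally unimodular matrix, the bound is polynomial in the magnitudes of the cost vector and the right-hand side, not in their numbers of digits. We do not claim that the polynomial factors are optimal. Nor do we improve the complexity of linear programming itself, for which see [9, 17].

The proof divides the range of the error into a few critical intervals and the gaps between them, in the spirit of Vavasis and Ye [18]. The intervals are counted by an argument of Goemans given in [14]. In the gaps we use a quantitative form of Tanabe's observation that the active set eventually increases.

The following notations are used.

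- $F^t$, $F^\dagger$: the transpose and the Moore-Penrose inverse of $F$.
- $F_J$, $u_J$: the rows or components with indices in $J$.
- $u_+$, $u_-$: the positive and negative parts, so that $u=u_+-u_-$.
- $\|\cdot\|$: the Euclidean norm and the induced matrix norm.
- $P_L$: the orthogonal projector onto $L$.
- $\log$: the logarithm to base 2.

## 2. FORMULATION OF THE PROBLEM

Let $G$ be an $M\times N$ matrix, and consider the system

$$Gz\le h,\qquad z\in L\equiv \operatorname{Ker}C. \tag{1}$$

The matrix $C$ may be absent, in which case $L=R^N$.

A linear program with an $m\times n$ matrix $A$, right-hand side $b$ and cost vector $c$ takes this form as in [16]. The vector $z=(x,y)$ consists of the primal and dual variables. The inequalities express primal and dual feasibility, each equality being written as two inequalities. The single row $C=(c^t,-b^t)$ equates the two objective values. Then $N=m+n$, $M=2N$, and the solutions of (1) are the pairs of optimal solutions.

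For $z\in L$ put

$$r(z)\equiv Gz-h,\quad f(z)\equiv r(z)_+,\quad V(z)\equiv\|f(z)\|^2,\quad J(z)\equiv\{i:r_i(z)\ge0\}.$$

The constraints in $J(z)$ are called active. Let $B\equiv GP_L$, so that $r(z)=Bz-h$ on $L$, and let $R\equiv\operatorname{rank}B$. We exclude the trivial case $B=0$. The conditioning is measured by

$$\chi\equiv\sqrt M\,\max_{i,J}\|B_iB_J^\dagger\|,$$

which does not depend on $h$. We have

$$\sqrt M\le\chi,\qquad \|BB_J^\dagger\|\le\chi . \tag{2}$$

The first inequality follows by taking $J=\{i\}$ for a nonzero row $B_i$, and the second by bounding the Frobenius norm.

The infimum $V^*$ of $V$ on $L$ is the squared distance from $h$ to the polyhedral cone $\operatorname{Im}B+R^M_+$, so it is attained. Let $f^*$ be the value of $f$ at a minimum point. Then $B^tf^*=0$, and hence $(f^*)^tr(z)=\|f^*\|^2=V^*$ for all $z\in L$. The error $\varepsilon(z)\equiv(V(z)-V^*)^{1/2}$ therefore satisfies

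$$\varepsilon(z)^2=\|f(z)-f^*\|^2+2(f^*)^tr(z)_-\ \ge\ \|f(z)-f^*\|^2. \tag{3}$$

Thus $f^*$ is unique, and the minimum points are exactly the $z\in L$ with $r(z)\le f^*$.

A *circuit* is a nonzero vector of $\operatorname{Ker}B^t$ with minimal support. There are finitely many circuits up to scalar multiples. By the conformal decomposition theorem [15], every $g\in\operatorname{Ker}B^t$ is a sum of at most $M$ circuits $g_l$ whose nonzero components have the same signs as the corresponding components of $g$. Their mutual inner products are nonnegative, so

$$\sum_l\|g_l\|\le\sqrt M\,\|g\|. \tag{4}$$

**Definition:** The *critical levels* are the nonzero numbers among the components $f_i^*$ and the values $|g^t(h+f^*)|/\|g\|$, where $g$ is a circuit. We denote by $\alpha(z)$ the largest critical level not exceeding $2\varepsilon(z)$, and put $\alpha(z)=0$ if there is none.

These quantities occur only in the analysis.

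## 3. NUMBER OF STEPS OF THE GAUSS-NEWTON METHOD

In the present notation, the algorithm of [16] reads as follows.

**MGNCG ALGORITHM:** Choose $z_0\in L$. While $z_j$ does not minimize $V$ on $L$, put $J=J(z_j)$ and

$$\Delta_j=-B_J^\dagger r_J(z_j),\qquad z_{j+1}=z_j+\rho_j\Delta_j,$$

where $\rho_j$ minimizes $V(z_j+\rho\Delta_j)$.

Any minimizer $\rho_j$ is allowed. We write $\varepsilon_j=\varepsilon(z_j)$, and keep the sequence constant after termination. The number of steps is then the number of indices $j$ with $\varepsilon_j>0$.

When a single step from $z$ is considered, $r,f,V,J,\varepsilon,\alpha$ refer to $z$, and primes refer to the next iterate. Put

$$\tilde z\equiv z+\Delta,\qquad d\equiv B\Delta,\qquad \delta\equiv\|d_J\|,\qquad \Pi\equiv B_JB_J^\dagger .$$

Let $v\in R^M$ agree with $r(\tilde z)$ on $J$ and vanish elsewhere. Then $d_J=-\Pi r_J$, $v_J=(I-\Pi)r_J$ and $d=BB_J^\dagger d_J$. Consequently

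$$B^tv=0,\quad f^tv=\|v\|^2,\quad \|f-v\|=\delta,\quad f^td=-\delta^2,\quad \|d\|_\infty\le\chi\delta/\sqrt M. \tag{5}$$

The first three lemmas give a linear rate. We begin with a form of Hoffman's bound.

**LEMMA 3.1:** For every $z\in L$ there is a minimum point $z^*$ with $\|r-r(z^*)\|\le\chi\|f-f^*\|$. Moreover,

$$\varepsilon^2\le2\chi\|f-f^*\|^2,\qquad \varepsilon\le2\chi\delta. \tag{6}$$

Proof) Choose $z^*$ to minimize the norm of $p\equiv r-r(z^*)$ subject to $r(z^*)\le f^*$. The optimality conditions give $B^tp=B^t\lambda$, where $\lambda\ge0$ is supported on indices with $r_i(z^*)=f_i^*$. By Carathéodory's theorem we may assume that the rows of $B$ in the support $K$ of $\lambda$ are independent. Then $\lambda_K=(BB_K^\dagger)^tp$, so $\|\lambda\|\le\chi\|p\|$. Since $p\in\operatorname{Im}B$,

$$\|p\|^2=\lambda^tp=\lambda^t(r-f^*)\le\lambda^t(f-f^*)\le\chi\|p\|\,\|f-f^*\|.$$

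This proves the first assertion.

Convexity gives $\varepsilon^2\le2f^tp$. Both $f^*$ and $v$ are orthogonal to $p$, so $f^tp$ is at most $\|f-f^*\|\|p\|$ and also at most $\delta\|p\|$. Together with (3), these bounds give (6). ∎

In particular, $\delta>0$ and $\rho>0$ at every step.

**LEMMA 3.2:** Every step has the following properties.

(a) $V-V'\ge\rho\delta^2/(1+\rho)$.

(b) $\sum_{i\notin J}f_i'\ge(1-\rho)\sqrt M\,\delta/\chi$.

(c) $V(z+\tau\Delta)\le f^tf(z+\tau\Delta)$ for $0\le\tau\le\rho$. In particular, $\|f'-f\|^2\le V-V'$.

Proof) Write

$$W(\tau)\equiv\frac12\frac{d}{d\tau}V(z+\tau\Delta)=\sum_i d_i(r_i+\tau d_i)_+=W_1(\tau)+W_2(\tau),$$

where $W_1$ contains the terms with $i\in J$. The function $W_1$ starts at $-\delta^2$ and has slopes in $[0,\delta^2]$. For $\tau\ge0$ only terms with $d_i>0$ contribute to $W_2$, so $W_2$ is convex there, with $W_2(0)=0$. From $W(\rho)=0$ we get

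$$(1-\rho)\delta^2\le W_2(\rho)\le\delta^2.$$

The left inequality and (5) give (b). The right inequality gives $W(\tau)\le-\delta^2(1-\tau-\tau/\rho)$ on $[0,\rho]$. Integration up to $\rho/(1+\rho)$ proves (a).

For (c), let $\hat f=f(z+\tau\Delta)$. Since $W(\tau)\le0$,

$$\|\hat f\|^2=\hat f^tr+\tau W(\tau)\le\hat f^tf.$$

The last assertion follows by taking $\tau=\rho$ and expanding $\|f'-f\|^2$. ∎

A short step may decrease $V$ very little, but by (b) it creates new violations. This limits the number of such steps.

**LEMMA 3.3:** For every $a>0$, at most $128\chi^3$ indices $j$ satisfy $a/2<\varepsilon_j\le a$.

Proof) These indices are consecutive. Take any finite run of them, and put $\omega_j=V(z_j)-V(z_{j+1})$. Then $\sum\omega_j\le a^2$. By (6), every step of the run has $\delta\ge\bar\delta\equiv a/(4\chi)$.

Call a step long if $\rho\ge1/2$, and short otherwise. A long step has $\omega_j\ge\bar\delta^2/3$ by Lemma 3.2(a), so there are at most $48\chi^2$ long steps.

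By (3), the quantity

$$\Psi\equiv M^{-1/2}\sum_i(f_i-f_i^*)$$

stays in $[-a,a]$, also after the last step of the run. In a long step it decreases by at most $\sqrt{\omega_j}\le2\omega_j/\bar\delta$, by Lemma 3.2(c).

In a short step, the sum of the $f_i$ over $J$ decreases by at most $\rho\sqrt M\delta$. Lemma 3.2(a) and (b) then give

$$\Psi'-\Psi\ge\frac{\delta}{2\chi}-\rho\delta\ge\frac{\bar\delta}{2\chi}-\frac{2\omega_j}{\bar\delta}.$$

If there are $S$ short steps, summation yields $2a\ge Sa/(8\chi^2)-8\chi a$. Hence $S\le80\chi^3$. ∎

The next three lemmas show that convergence is much faster when $\varepsilon$ is far above $\alpha$.

**LEMMA 3.4:** Let $\eta\ge3\chi^2\alpha$.

(a) $\|v-f^*\|\le\eta$.

(b) If $\eta\le\varepsilon$, $i\notin J$, and $B_i$ lies in the row space of $B_J$, then $r_i(\tilde z)\le2\chi\eta$.

Proof) For $w\in L$ put $\xi(w)=r(w)-f^*$. If $g\in\operatorname{Ker}B^t$, then $g^t\xi(w)=-g^t(h+f^*)$ is independent of $w$.

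Suppose that $\|\xi_K(w)\|\le2\varepsilon$ for an index set $K$ and some $w\in L$. For every circuit $g$ supported in $K$, the number $|g^t\xi|/\|g\|$ is then at most $2\varepsilon$, and hence at most $\alpha$. By (4),

$$|g^t\xi|\le\sqrt M\,\alpha\|g\|\quad\text{for all }g\in\operatorname{Ker}B^t\text{ supported in }K. \tag{7}$$

(a) By (3), $\|\xi_J(z)\|\le\varepsilon$. Apply (7) with $K=J$ to the vector $(I-\Pi)\xi_J(z)$, extended by zeros. It follows that this vector has norm at most $\sqrt M\alpha$.

Let $J^c$ be the complement of $J$. For $i\in J^c$, (3) gives $f_i^*\le\varepsilon$, so $f_i^*\le\alpha$. Thus $\|f^*_{J^c}\|\le\sqrt M\alpha$. Since $B^tf^*=0$,

$$\|\Pi f_J^*\|=\|(B_{J^c}B_J^\dagger)^tf^*_{J^c}\|\le\chi\sqrt M\alpha .$$

Finally $v_J-f_J^*=(I-\Pi)\xi_J(z)-\Pi f_J^*$. Hence $\|v-f^*\|\le(2+\chi)\sqrt M\alpha\le\eta$.

(b) We may assume $r_i(\tilde z)>0$. Some point $w$ between $z$ and $\tilde z$ has $r_i(w)=0$. At that point $\|\xi_J(w)\|\le\varepsilon$, by (a) and convexity, and $|\xi_i(w)|=f_i^*\le\varepsilon$. So (7) holds for $K=J\cup\{i\}$.

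Apply it to the vector with $g_i=1$ and $g_J=-(B_iB_J^\dagger)^t$. This vector belongs to $\operatorname{Ker}B^t$ and has norm at most $2\chi/\sqrt M$. Evaluating at $\tilde z$, we obtain

$$r_i(\tilde z)=f_i^*+g^t\xi+B_iB_J^\dagger(v-f^*)_J\le\alpha+2\chi\alpha+\chi\eta\le2\chi\eta. \qquad ∎$$

**LEMMA 3.5:** Suppose that $3\chi^2\alpha\le\eta\le\varepsilon$ at some step, and put $s=\max(1-\rho,0)$.

(a) $(\varepsilon')^2\le s\varepsilon^2+9\chi\eta\varepsilon$.

(b) If $s>0$, then $r_i'+\eta\ge s(r_i+\eta)$ for all $i\in J$.

(c) If $s>0$, then some $i\notin J$ satisfies $r_i'+\eta\ge\varepsilon'/(3\chi^3)$.

Proof) (a) Let $\tau=1-s\le\rho$. On $J$ we have $f(z+\tau\Delta)\le sf+\tau v_+$. Lemma 3.2(c) gives $V'\le sV+\tau f^tv_+$. By (5),

$$(\varepsilon')^2\le s\varepsilon^2+\tau\big(f^tv_-+\|v\|^2-V^*\big). \tag{8}$$

Where $v_i<0$, both $|v_i|$ and $f_i^*$ are at most $|v_i-f_i^*|$. Hence

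$$f^tv_-=(f-f^*)^tv_-+(f^*)^tv_-\le\varepsilon\eta+\eta^2.$$

Next, the identity $(f^*)^tr(\tilde z)=V^*$ gives

$$\|v\|^2-V^*=\|v-f^*\|^2-2(f^*_{J^c})^t(r+d)_{J^c}.$$

Here $\|f^*_{J^c}\|\le\eta$ and $\|d\|\le\chi\delta\le\chi(\varepsilon+\eta)\le2\chi\varepsilon$. For the point $z^*$ of Lemma 3.1 we have $f_i^*r_i(z^*)\ge0$ for all $i$, so

$$-(f^*_{J^c})^tr_{J^c}\le(f^*_{J^c})^t(r(z^*)-r)_{J^c}\le\chi\eta\varepsilon.$$

The bracket in (8) is therefore at most $\varepsilon\eta+2\eta^2+6\chi\eta\varepsilon\le9\chi\eta\varepsilon$.

(b) For $i\in J$ we have $r_i'=sr_i+(1-s)v_i$ and $v_i\ge-\eta$.

(c) Put $\mu=\max_{i\notin J}f_i'$. Lemma 3.2(b) gives $0<s\delta\le\chi^2\mu$, so $\mu=r_i'$ for some $i\notin J$. On $J$ we have $f'=(v+s(f-v))_+$. Since taking positive parts does not increase distances,

$$\|f'-f^*\|\le\eta+s\delta+\sqrt M\mu\le2\chi^2(\mu+\eta).$$

By (6), $\varepsilon'\le3\chi^3(\mu+\eta)$. ∎

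**LEMMA 3.6:** Let $\Theta\equiv108\chi^6$. For every $k$,

$$\varepsilon_{k+R+1}^2\le\Theta\,\alpha(z_k)\,\varepsilon_k. \tag{9}$$

If $\operatorname{rank}B_{J(z_k)}=R$, then

$$\varepsilon_{k+1}\le\Theta\,\alpha(z_k). \tag{10}$$

Proof) Put $\eta=3\chi^2\alpha(z_k)$. Since $\alpha(z_j)$ does not increase, $\eta\ge3\chi^2\alpha(z_j)$ for all $j\ge k$. Suppose that (9) fails. Then

$$\varepsilon_j^2>36\chi^4\eta\varepsilon_k\quad\text{and}\quad\varepsilon_j>36\chi^4\eta\qquad(k\le j\le k+R+1). \tag{11}$$

For $k\le j\le k+R$, Lemma 3.5(a) now gives

$$s_j\ge\Big(1-\frac1{4\chi^3}\Big)\frac{\varepsilon_{j+1}^2}{\varepsilon_j^2}>0. \tag{12}$$

Since $R+1\le2M\le2\chi^3$, a product of at most $R+1$ factors $1-1/(4\chi^3)$ is at least $1/2$.

Let $i_j$ be the index supplied by Lemma 3.5(c) at step $j$. By (11), $r_{i_j}(z_{j+1})>2\chi\eta$. This residual increases along $\Delta_j$, and $\rho_j<1$, so it also exceeds $2\chi\eta$ at $z_j+\Delta_j$. By Lemma 3.4(b), the row $B_{i_j}$ lies outside the row space of $B_{J(z_j)}$.

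The constraint $i_j$ stays active at $z_l$ for $j<l\le k+R$. Indeed, induction on $l$ with Lemma 3.5(b), (11) and (12) gives

$$r_{i_j}(z_l)+\eta\ \ge\ s_{j+1}\cdots s_{l-1}\,\frac{\varepsilon_{j+1}}{3\chi^3}\ \ge\ \frac{\varepsilon_l^2}{6\chi^3\varepsilon_k}\ >\ \eta.$$

Thus the $R+1$ rows $B_{i_k},\dots,B_{i_{k+R}}$ are independent, which is impossible. This proves (9).

Inequality (10) is immediate if $\varepsilon_k\le\eta$. Otherwise, under the rank assumption, Lemma 3.4(b) applies to every inactive constraint at $z_k$. Together with Lemma 3.4(a), it shows that every component of $f(\tilde z)-f^*$ has absolute value at most $2\chi\eta$. By (2) and (6),

$$\varepsilon_{k+1}\le\varepsilon(\tilde z)\le3\chi^3\eta\le\Theta\alpha(z_k). \qquad ∎$$

We now combine the two rates. Fix $\Lambda\ge2$. Let $\gamma_1$ be the largest critical level, and let $\gamma_{l+1}$ be the largest critical level not exceeding $\gamma_l/\Lambda$, as long as there is one. This defines a finite, possibly empty, sequence $\gamma_1>\dots>\gamma_\nu$.

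**LEMMA 3.7:** For arbitrary real data, the number of steps is at most

$$128\nu\chi^3\lceil\log(4\Theta\Lambda)\rceil+\nu(R+1)\big\lceil\log\log(4+\varepsilon_0/\gamma_\nu)\big\rceil+R+1, \tag{13}$$

where the first two terms are absent if $\nu=0$. If $\operatorname{rank}B_{J(z_j)}=R$ at every step, everything after the first term may be replaced by $\nu+1$.

Proof) Put $\gamma_0=\infty$ and $\gamma_{\nu+1}=0$. The positive axis is covered by the intervals

$$\big(\gamma_l/(2\Lambda),\,2\Theta\gamma_l\big]\qquad(1\le l\le\nu)$$

and the possibly empty gaps

$$Y_l\equiv\big(2\Theta\gamma_l,\,\gamma_{l-1}/(2\Lambda)\big]\qquad(1\le l\le\nu+1).$$

By Lemma 3.3, the intervals of the first kind account for at most the first term of (13).

If $\varepsilon_j\in Y_l$, then $\alpha(z_j)\le\gamma_l$. For $l\le\nu$, the number $\log(\varepsilon_j/(\Theta\gamma_l))$ then exceeds $1$ and is at most $\log(4+\varepsilon_0/\gamma_\nu)$. By (9), it is at least halved every $R+1$ steps while the error stays in $Y_l$. This gives the second term. In $Y_{\nu+1}$ we have $\alpha=0$, and (9) gives termination within $R+1$ steps.

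Under the rank assumption, (10) shows that each gap contains at most one $\varepsilon_j$. ∎

There may be exponentially many critical levels. For integral matrices, however, few of them can be widely separated.

**LEMMA 3.8:** Let $G$ and $C$ be integral, and let all subdeterminants of $\binom GC$ have absolute value at most $D$.

(a) $\chi\le D\sqrt{MN}$.

(b) If $\Lambda=5M^2D^2$, then $\nu<3M$ for every real $h$.

(c) If $h$ is integral, every critical level is at least $(MD^2)^{-M-1}$.

Proof) (a) Put $H=\binom{G_J}{C}$. For $u\in\operatorname{Im}B_J$, the vector $B_J^\dagger u$ is the shortest solution of $G_J\zeta=u$, $C\zeta=0$. It therefore equals $H^\dagger\binom u0$.

The Moore-Penrose inverse of a nonzero matrix is a convex combination of the inverses of its nonsingular submatrices of maximal order, padded with zeros [3]; see also [2]. By Cramer's rule, the product of $G_i$ with any of these padded inverses of $H$ has at most $N$ nonzero entries, each of absolute value at most $D$. Thus $|B_iB_J^\dagger u|\le D\sqrt N\|u\|$. Since $B_J^\dagger$ vanishes on the orthogonal complement of $\operatorname{Im}B_J$, (a) follows.

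For the other parts, delete redundant rows of $C$. For a circuit $g$ there is then a unique $\lambda$ with $G^tg+C^t\lambda=0$, and $(g,\lambda)$ has minimal support among the nonzero solutions of this equation. By Cramer's rule, $g$ can be scaled to an integral vector with $\|g\|_\infty\le D$. We use this scaling, so that $1\le\|g\|\le D\sqrt M$.

(b) At most $M$ of the $\gamma_l$ are components of $f^*$. Suppose that $2M$ of them come from circuits $g_1,\dots,g_{2M}$, listed by decreasing level. Choose signs so that $a_l\equiv g_l^t(h+f^*)>0$. Then $a_{l+1}\le a_l/K$, where $K=5MD$ and we may take $D$ integral.

The sums $\sum n_la_l$ with integers $0\le n_l<K$ are distinct. Hence the $K^{2M}$ integral vectors $\sum n_lg_l$ are distinct. Their entries have absolute value at most $2M(K-1)D$, so there are at most $(4MKD)^M<K^{2M}$ of them. This is a contradiction.

(c) Let $J$ be the active set at a minimum point, and let $E$ be the space of vectors of $\operatorname{Ker}B^t$ supported in $J$. We have $f^*\in E$ and $g^tf^*=-g^th$ for all $g\in E$. So $f^*$ is the orthogonal projection of $-h$ onto $E$.

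Choose a basis of $E$ consisting of circuits, and let $U$ have these as columns. Then $f^*=-U(U^tU)^{-1}U^th$. Thus $Qf^*$ is integral for $Q=\det(U^tU)$, with $Q=1$ if $E=0$. Hadamard's inequality gives $Q\le(MD^2)^M$, and every critical level is at least $1/(QD\sqrt M)$. ∎

We can now state the main result.

**THEOREM 3.9:** In exact arithmetic, from every $z_0\in L$, the MGNCG Algorithm stops at a minimum point of $V$ on $L$. This point solves (1) whenever (1) is consistent. The number $T$ of steps satisfies the following bounds.

(a) For arbitrary real data, $T\le K_0\log\log(4+V(z_0))$, where $K_0$ depends only on $G$, $C$ and $h$.

(b) If $G$, $C$ and $h$ are integral and $D$ is as in Lemma 3.8, then

$$T=O\big(M\chi^3\log(2MND)+MR\log\log(4+V(z_0))\big),\qquad \chi\le D\sqrt{MN}. \tag{14}$$

(c) If $G$ and $C$ are integral and $\operatorname{rank}B_{J(z_j)}=R$ at every step, then $T=O(M\chi^3\log(2MND))$ for every real $h$.

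The implied constants in (b) and (c) are absolute.

Proof) We have $\varepsilon_0^2\le V(z_0)$. Termination and (a) follow from Lemma 3.7 with $\Lambda=2$.

For (b) and (c), take $\Lambda=5M^2D^2$. By Lemma 3.8(a) and (b), $\nu<3M$ and the first term of (13) is $O(M\chi^3\log(2MND))$. This proves (c). If $h$ is integral and $\nu>0$, Lemma 3.8(c) gives

$$\log\log(4+\varepsilon_0/\gamma_\nu)=O\big(\log\log(4+V(z_0))+\log(2MD)\big).$$

Since $R\le M\le\chi^2$, the contribution of $\log(2MD)$ is absorbed in the first term of (14). ∎

## 4. CONSIDERATIONS FOR IMPLEMENTATION

### A. STARTING APPROXIMATION

By Theorem 3.9, a remote starting point costs only a doubly logarithmic number of additional steps. This cost can really occur.

**THEOREM 4.1:** There is a consistent integral system of 28 inequalities in 12 unknowns, with $L=R^{12}$, and a family of integral starting points with $V(z_0)\to\infty$, for which

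$$T\ge\tfrac13\log\log V(z_0)-O(1).$$

Proof) The system consists of four copies of one block, on disjoint sets of unknowns. In a block with unknowns $x_1,x_2,x_3$, put

$$p=x_2+x_3-x_1,\qquad q=x_1+x_3-x_2,\qquad w=x_1+x_2-x_3.$$

Its inequalities, numbered from 1 to 7, are

$$p\le0,\quad q\le0,\quad w\le0,\quad q-p\le3,\quad w-q\le3,\quad p-w\le7,\quad p\le19.$$

The origin satisfies them. Since $4\|x\|^2=p^2+q^2+w^2+(p+q+w)^2$, the shortest correction with prescribed changes in two of $p,q,w$ changes the third by minus half the sum of those changes.

We say that a block has type $i$ and size $X$ if $(p,q,w)$ is as in the second column below, with errors of at most $1/4$ in the two constant coordinates. For large $X$, substitution gives the active sets. The normal equations and the preceding remark give the last column.

| type | $(p,q,w)$ | active constraints | $(p,q,w)$ at $\tilde z$ |
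|---|---|---|---|
| 0 | $(9,\,X,\,1)$ | 1, 2, 3, 4, 6 | $(1,\,2,\,-3)$ |
| 1 | $(X,\,-1,\,1)$ | 1, 3, 6, 7 | $(9,\,X/2+O(1),\,1)$ |
| 2 | $(-1,\,1,\,X)$ | 2, 3, 5 | $(X/2+O(1),\,-1,\,1)$ |
| 3 | $(1,\,X,\,-3)$ | 1, 2, 4 | $(-1,\,1,\,X/2+O(1))$ |

The blocks interact only through the common step length. Suppose that $z$ has one block of each type $i$, with size $X_i$, and that the six numbers

$$X_0/X_1,\quad X_1/X_2,\quad X_2/X_3,\quad X_3,\quad X_1^2/X_0,\quad X_0^2/X_1^3 \tag{15}$$

are at least $\Omega$. Below, $o(1)$ tends to zero uniformly as $\Omega\to\infty$. Consider the points

$$z(s)=\tilde z+s(z-\tilde z),\qquad s=\sigma X_1^2/X_0^2,\qquad 0.4\le\sigma\le0.6.$$

We have $sX_1=o(1)$ and $sX_0\ge0.4\,\Omega$. Hence at $z(s)$ the blocks of types $1,2,3,0$ have acquired types $0,1,2,3$ respectively. Their sizes, up to additive constants, are

$$X_1/2,\qquad X_2/2,\qquad X_3/2,\qquad \sigma X_1^2/X_0. \tag{16}$$

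We evaluate

$$\frac12\frac{d}{ds}V(z(s))=\sum_{i\in J(z(s))}r_i(z(s))\,\big(r_i(z)-r_i(\tilde z)\big).$$

In the block formerly of type 0, constraints 2 and 4 each contribute $(\sigma+o(1))X_1^2$. In the block formerly of type 1, they contribute $(-\frac14+o(1))X_1^2$ and $(-\frac34+o(1))X_1^2$. All remaining terms together are $O(X_1+X_2^2)$. The sum is therefore $(2\sigma-1+o(1))X_1^2$.

Fix $\Omega$ sufficiently large. The derivative is then negative at $\sigma=0.4$ and positive at $\sigma=0.6$. By convexity, the linear search selects one of the points considered. By (16), the vector $\ell=(\log X_0,\dots,\log X_3)$ is replaced by

$$\Phi\ell\equiv(\ell_1,\ \ell_2,\ \ell_3,\ 2\ell_1-\ell_0),$$

with an error of at most 2 in each component.

Let $\lambda$ be the positive root of $\lambda^3+\lambda^2+\lambda=1$. Then $1/2<\lambda<2/3$ and $\lambda^4=2\lambda-1$. Thus $u=(1,\lambda,\lambda^2,\lambda^3)$ satisfies $\Phi u=\lambda u$. The logarithms of the numbers (15) are linear forms in $\ell$, and all six forms are positive at $u$. Let $\beta>0$ be the least of these six values.

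For large $H$, start exactly at the four points of the table, with $X_i$ an odd integer nearest to $2^{H\lambda^i}$. All of $p,q,w$ are odd, so $z_0$ is integral. Since $\|\Phi\|_\infty=3$, induction gives

$$\|\ell-H\lambda^ku\|_\infty\le3^{k+1}-1$$

after $k$ steps, provided that the numbers (15) were at least $\Omega$ before each of them. Their logarithms after $k$ steps are then at least $\beta H2^{-k}-5\cdot3^{k+1}$.

Hence the pattern persists as long as $6^k\le\beta'H$, for a constant $\beta'>0$, and none of these iterates is feasible. Thus $T\ge\frac13\log H-O(1)$. Finally, $V(z_0)$ is of order $4^H$, so $\log\log V(z_0)=\log H+O(1)$. ∎

Translating $z_0$ to the origin gives a fixed matrix and integral right-hand sides $h$ on which the zero start needs $\Omega(\log\log\|h\|)$ steps. Hence the rank assumption in Theorem 3.9(c) cannot be dropped.

The example also applies to the primal-dual formulation. Take these inequalities as the primal constraints, with free variables and $c=0$, and start with $y=0$. The matrix $B$ is then block diagonal and the dual residuals vanish. So $y$ remains zero, and $x$ follows the sequence above.

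### B. WORK PER STEP

In exact arithmetic, the conjugate gradient procedure of [16] finds $\Delta_j$ in at most $R$ inner iterations, since its Krylov spaces lie in $\operatorname{Im}B_J^t$. The linear search needs one product with $B$ and can then be done by sorting at most $M$ knots. The whole run therefore uses $O(R(T+1))$ products with $B$ and $B^t$. We make no assertion about rounding errors or the lengths of intermediate numbers.

## 5. APPLICATION

We first return to linear programming.

**COROLLARY 5.1:** Let $A$, $b$ and $c$ be integral, and let $D_A\ge1$ bound the absolute values of the subdeterminants of $A$. Put $N=m+n$ and $D=D_A^2(1+\|b\|_1+\|c\|_1)$. Within

$$O\big(N^4D^3\log(2ND)+N^2\log\log(4+V(z_0))\big)$$

steps, the MGNCG Algorithm finds a pair of optimal solutions, or stops with $V>0$, in which case no such pair exists.

Proof) The matrix $G$ has two diagonal blocks, whose rows are signed rows of $A$ or $A^t$ and signed unit vectors. Its subdeterminants are at most $D_A^2$ in absolute value. Expansion along the row $C$ shows that those of $\binom GC$ are at most $D$. Apply (14) with $M=2N$. ∎

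For a system of linear equalities and inequalities there is no row $C$, and the right-hand side enters only through the double logarithm.

**COROLLARY 5.2:** Consider a possibly inconsistent system $A_1x=b_1$, $A_2x\le b_2$ in $N$ unknowns, with a totally unimodular coefficient matrix. Write it as $M$ inequalities by doubling the equalities. If $b=(b_1,b_2)$ is integral, the algorithm started at the origin finds an exact least squares solution in

$$O\big(M^{5/2}N^{3/2}\log(2MN)+MN\log\log(4+\|b\|)\big)$$

steps. If $A_1$ has the rank of the whole coefficient matrix, the first term alone is a bound, for every real $b$ and every starting point.

Proof) Here $D=1$ and $V(0)\le\|b\|^2$, so the first assertion follows from (14). At least one of the two inequalities representing an equality is active at every point. The second assertion therefore follows from Theorem 3.9(c). ∎

The first assertion covers feasible flow problems and systems of difference constraints with integral data. The second covers the minimization of $\|x-a\|^2+\|(A_2x-b_2)_+\|^2$ for totally unimodular $A_2$.
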